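# Blending Controllers with Optimal Pareto Regret and Near-Optimal Maximal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule for switching between controllers should avoid dominated choices, and it should also balance the objectives. Gohari, Djeumou, Vinod and Topcu addressed the first requirement with an $O(\sqrt T\log T)$ bound on Pareto regret. They proposed the cumulative maximal loss as a measure of the second, but did not compare it with the smallest attainable value. We show that their algorithm can exceed that value by $\Omega(T)$, and we strengthen their theorem so that both requirements are met.

Consider $K$ controllers, $m$ objectives and $d$ features, and let $D=d\min\{\sqrt{m\min(K,d)},\,d\}$. Our algorithm exceeds the smallest cumulative maximal loss by $\tilde O(D^{1/3}T^{2/3})$ for $T\ge d^4$. At the same time, its Pareto regret is within a factor $1+o(1)$ of the minimax value. For $K\ge3$, we prove that the first rate is optimal in all four parameters, up to logarithmic factors. For two controllers, the optimal rate drops to $\sqrt{DT}$, and we determine the whole trade-off between the two measures.

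## 1 Introduction

An autonomous system often has several controllers available, some tuned for reward and others for particular safety requirements. Gohari et al. [1] model the choice among them as a contextual multi-objective bandit. Their main theorem gives an algorithm with Pareto regret $O(\sqrt T\log T)$.

Pareto regret alone asks for little. A learner that maximizes reward and ignores safety has Pareto regret at most its ordinary regret. The best known bounds for this model are therefore those of scalar linear bandits with adaptive contexts, most recently due to Jin [2], and the minimax values of the two problems coincide. Such a learner does no blending at all.

For this reason, [1] also introduces the *maximal loss* of an arm, which is its largest shortfall from the best value available in any objective. The arm with the least maximal loss is the intended choice. However, [1, Theorem 2] bounds the cumulative maximal loss only by the algorithm's own estimates. We instead bound its excess over the true minimum. This excess is always at least the Pareto regret, and we know of no earlier sublinear bound on it.

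Our contributions are the following.

- *Attain the least maximal loss on average, at no first-order cost in Pareto regret.* Given any scalar learner, we match its regret up to an additive $\tilde O(T^{1/3})$, while keeping the excess maximal loss at $\tilde O(D^{1/3}T^{2/3})$.
- *Prove that this rate is optimal.* A matching lower bound holds as soon as there are three controllers and two objectives.
- *Characterize the case of two controllers.* Up to logarithmic factors, Pareto regret $P$ and excess maximal loss $R\ge P$ are jointly achievable exactly when $P\ge\sqrt{dT}$ and $P\cdot R\ge DT$.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives an instance on which the algorithm of [1] has linear excess. Sections 5–7 cover earlier work, open questions and broader impacts. All proofs are in the appendices.

## 2 Preliminaries and problem statement

### 2.1 Notation

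We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\|v\|_W^2=v^\top Wv$. There are $K\ge2$ arms and, unless stated otherwise, $m\ge2$ objectives. For a confidence level $\delta\in(0,1]$, set

$$k=\min\{K,d\},\qquad D=d\min\{\sqrt{mk},\,d\},\qquad \Lambda=\log(20KmdT/\delta)>4 .$$

The notation $\tilde O$ hides absolute constants and absolute powers of $\Lambda$.

### 2.2 Contextual multi-objective bandits

At stage $t\in[T]$, the environment is in a state $z_t$. The learner sees a feature vector $\psi_{t,x}=\psi(z_t,x)\in\mathbb R^d$ for each arm $x\in\mathcal X$. It picks $x_t$ and receives $y_t\in\mathbb R^m$. We put $\Psi_t=\psi_{t,x_t}$. The state may depend arbitrarily on the unknown parameters and on the past.

**Assumption 1.** For all $t$ and $i$, we have $(y_t)_i=\theta_{*,i}\cdot\Psi_t+\eta_{t,i}$, where $\|\theta_{*,i}\|_2\le1$ and all features have norm at most $1$. Each $\eta_{t,i}$ is $1$-subgaussian conditionally on everything up to and including the choice of $x_t$.

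The noise may be dependent across objectives. In particular, it may be a single shared variable, as written in [1]. General bounds $S,L,\sigma$ on the parameters, features and noise reduce to this case by scaling, which multiplies our upper bounds by $\max\{SL,\sigma\}$.

**Definition 1.** Let $\mu^i_{t,x}=\theta_{*,i}\cdot\psi_{t,x}$. The *ideal point* has coordinates $M^i_t=\max_x\mu^i_{t,x}$. The Pareto gap, the maximal loss and the excess of an arm are

$$\Delta_t(x)=\max_{x'}\min_i(\mu^i_{t,x'}-\mu^i_{t,x}),\qquad \epsilon_t(x)=\max_i(M_t^i-\mu^i_{t,x}),\qquad \Gamma_t(x)=\epsilon_t(x)-\min_{x'}\epsilon_t(x').$$

The first two are the quantities of [1, Definition 1] in closed form.

**Definition 2.** The Pareto regret and the *excess maximal loss* are

$$\mathrm{PR}=\sum_{t=1}^T\Delta_t(x_t),\qquad \mathrm{EML}=\sum_{t=1}^T\Gamma_t(x_t).$$

Let $P^*(T)$ be the minimax expected Pareto regret under Assumption 1.

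**Lemma 1.** We always have $\Delta_t(x)\le\Gamma_t(x)$, and hence $\mathrm{PR}\le\mathrm{EML}$. Moreover, $P^*(T)$ equals the minimax expected regret of the scalar problem, in which $m=1$.

*Proof.* See Appendix A.

### 2.3 Problem statement

**Problem 1.** Find the minimax rate of the excess maximal loss.

**Problem 2.** Decide whether that rate is compatible with minimax Pareto regret.

## 3 Theoretical contributions

The maximal loss depends on the ideal point, which may be set by arms that a good learner rarely plays. Our first ingredient forecasts all relevant means from occasional exploration.

**Lemma 2 (Forecaster).** There is a polynomial-time procedure with the following property. At stage $t$, it is given a nonempty set $\mathcal P_t\subseteq\mathcal X$. It returns forecasts $c_{t,x}\in[-1,1]^m$ for $x\in\mathcal P_t$, and a distribution $q_t$ on $\mathcal P_t$.

Suppose the stage is then declared a *probe* with some adaptively chosen probability $p_t$. In a probe, $x_t$ is drawn from $q_t$ and the procedure receives the feedback. Then, with probability $1-O(\delta)$,

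$$\sum_{t=1}^Tp_tE_t^2=O(D\Lambda^5),\qquad\text{where } E_t=\max_{x\in\mathcal P_t}\|c_{t,x}-\mu_{t,x}\|_\infty .$$

The statement also holds for a single objective, with $d\sqrt k$ in place of $D$. If $K=2$, then $q_t$ may be taken uniform.

*Proof.* See Appendix B.

Algorithm 1 uses these forecasts for the ideal point and upper confidence bounds for the arms. It builds a set $\mathcal O_t$ of nearly optimal compromises such that every member beats every non-member by a margin in some optimistic coordinate. It then suffices to optimize one objective inside $\mathcal O_t$, which any scalar learner can do.

Let $V_t=I+\sum_{s\le t}\Psi_s\Psi_s^\top$ and $\hat\theta_{t,i}=V_t^{-1}\sum_{s\le t}(y_s)_i\Psi_s$. Define

$$\beta=1+\sqrt{2\log(m/\delta)+d\log(1+T)},\qquad b_{t,x}=\beta\|\psi_{t,x}\|_{V_{t-1}^{-1}},\qquad \hat\mu^i_{t,x}=\hat\theta_{t-1,i}\cdot\psi_{t,x}+b_{t,x}.$$

> **Algorithm 1: Blending any number of controllers**
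>
> **Input:** a scalar learner $\mathcal B$. Set $p=\frac12\min\{1,(D/T)^{1/3}\}$ and $\tau=p/K$. At each stage $t$:
>
> 1. Let $\mathcal P_t$ consist of the arms $x$ with $\hat\mu^i_{t,x}\ge\max_{x'}(\hat\mu^i_{t,x'}-2b_{t,x'})$ for some $i$.
> 2. Query the forecaster on $\mathcal P_t$, and set $\hat M^i_t=\max_{x\in\mathcal P_t}c^i_{t,x}$.
> 3. Let $x^0_t$ minimize $\hat\epsilon_t(x)=\max_i(\hat M^i_t-\hat\mu^i_{t,x})$ over $\mathcal X$.
> 4. Draw an edge $x\to x'$ whenever $\hat\mu^i_{t,x'}\ge\hat\mu^i_{t,x}-\tau$ for all $i$. Let $\mathcal O_t$ be the set of arms reachable from $x^0_t$.
> 5. With probability $p$, probe. With probability $p$, play an arm of $\mathcal P_t$ with the largest $b_{t,x}$. Otherwise *delegate*: let $\mathcal B$ choose from $\mathcal O_t$, and give it $(y_t)_1$.

Apart from its calls to $\mathcal B$, the algorithm runs in polynomial time. The regret of $\mathcal B$ on the problem it is handed is

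$$\mathrm{Reg}(\mathcal B)=\sum_{t\text{ delegated}}\Big(\max_{x\in\mathcal O_t}\mu^1_{t,x}-\mu^1_{t,x_t}\Big).$$

Our main theorem is the following.

**Theorem 1 (Pareto regret and maximal loss together).** Let Assumption 1 hold. For every scalar learner $\mathcal B$, with probability $1-O(\delta)$, Algorithm 1 satisfies both

$$\mathrm{PR}\le\mathrm{Reg}(\mathcal B)+\tilde O\big(\min\{Kd^{5/3}T^{1/3},\ d\sqrt T\}\big)$$

and

$$\mathrm{EML}\le\tilde O\big(D^{1/3}T^{2/3}+d\sqrt T\big).$$

For a suitable $\mathcal B$ and $\delta=1/T$, its worst-case expected Pareto regret is $(1+o(1))P^*(T)$ as $T\to\infty$ with $K,m,d$ fixed.

*Proof.* See Appendix C.

The term $d\sqrt T$ in the second bound is dominated once $T\ge d^4$. Taking $\mathcal B$ to be OFUL [3] recovers the $O(\sqrt T\log T)$ conclusion of [1, Theorem 1]. With Gaussian noise and $K\le d$, the learner of [2] gives expected Pareto regret with leading term $O(K^{1/4}\sqrt{dT}\log^{3/4}T)$. Any better scalar bound transfers in the same way, including its leading constant.

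Two controllers allow a faster rate. If also $m=2$, the arm with the larger sum of means has the smaller maximal loss, so a scalar learner suffices. For general $m$, we probe at a rate that depends on the forecast gaps.

> **Algorithm 2: Blending two controllers**
>
> **Input:** targets $P\le R$. Set $\xi=P/T$ and $\zeta=R/T$. Run two forecasters with $\mathcal P_t=\mathcal X$: one for all objectives, with output $c$, and one for objective 1 alone, with output $c'$. At each stage $t$:
>
> 1. Compute both maximal losses with $c$ in place of $\mu$. Let $g$ be their absolute difference, and let $G=\max\{g,\zeta\}$.
> 2. If $g>\zeta$, let $x^0$ be the arm with the smaller computed loss. Otherwise let $x^0$ be an arm with the larger $c'$. Call the other arm $x^1$, and set $h=(c'_{x^0}-c'_{x^1})_+$.
> 3. Set $p_t=\min\{\zeta/G,\ \xi/\min(h,G)\}$, where $\xi/0=\infty$.
> 4. With probability $p_t$, probe a uniformly random arm and update both forecasters. Otherwise play $x^0$.

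**Theorem 2 (Two controllers).** Let Assumption 1 hold with $K=2$. Suppose that $\sqrt{dT}\le P\le R$ and $P\cdot R\ge DT$. With probability $1-O(\delta)$, Algorithm 2 satisfies $\mathrm{PR}=\tilde O(P)$ and $\mathrm{EML}=\tilde O(R)$. In particular, the choice $P=R=\sqrt{DT}$ gives

$$\mathrm{PR}\le\mathrm{EML}=\tilde O(\sqrt{DT}).$$

*Proof.* See Appendix D.

The next theorem shows that these rates are optimal up to logarithmic factors. It completes our answer to Problems 1 and 2.

**Theorem 3 (Lower bounds).** There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$, $m\ge2$ and $T\ge d^4$. Let $P$ and $R$ be the worst-case expected values of $\mathrm{PR}$ and $\mathrm{EML}$ for any learner, under Assumption 1.

1. If $K\ge3$, then $R\ge cD^{1/3}T^{2/3}$. If all objectives must share one noise variable, this still holds with $d\sqrt k$ in place of $D$.
2. If $K=2$, then $R\ge P\ge c\sqrt{dT}$ and $P\cdot R\ge cDT$.

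*Proof.* See Appendix E.

## 4 An example

We report no simulations. Instead, we analyze an instance that separates Theorem 1 from the guarantees of [1].

Take three arms $A,B,C$ whose features are always the standard basis of $\mathbb R^3$. The feedback is noiseless, with

$$\mu_A=(-0.1,\ 0.5),\qquad\mu_B=(0,\ 0.3),\qquad\mu_C=(0,\ 0).$$

Every Pareto gap is zero, while the maximal losses are $0.1$, $0.2$ and $0.5$.

**Proposition 1.** On this instance, the algorithm of [1] with $\lambda=S=L=1$ has $\mathrm{EML}\ge T/10-O(\log T)$.

*Proof.* See Appendix F.

That algorithm computes the ideal point from optimistic indices. Arm $C$ is rarely played, so its index stays inflated, and this makes $B$ look like a better compromise than $A$.

## 5 Related work

Pareto regret was introduced by Drugan and Nowé [4], and Lu et al. [5] bound it for generalized linear models. Xu and Klabjan [6] relate it to the regret in individual coordinates, which is the observation behind the second part of Lemma 1. Scalarized objectives, including Chebyshev scalarizations, appear in [4, 7]. Here the score of an arm depends on the unknown means of the other arms, and that dependence changes the exponent of $T$.

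The closest technical work is by Jin [2]. It gives nearly matching bounds for scalar linear bandits with adaptive action sets, improving on [3, 8]. We borrow two ideas from it. One is a comparator that repairs a least-squares estimate whenever it errs by a large multiple of the confidence width. The other is a lower-bound construction that hides a direction correlated with the posterior error in each of many blocks.

The algorithms of [2] enumerate repair sequences and bound scalar regret. Our forecaster tracks the repairs by multiplicative updates and controls a uniform prediction error. Our lower bound spreads the hidden directions over objectives, places them in arms that are costly to play, and ends blocks adaptively.

The multiplicative update is the Prod rule [9]. Probing in inverse proportion to a gap goes back to [10]; see also [8]. The split between $\sqrt T$ and $T^{2/3}$, according to whether informative actions are costly, is familiar from partial monitoring [11].

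## 6 Conclusions and future work

A blending algorithm can approach the least possible maximal loss at the optimal rate, up to logarithmic factors. With three or more controllers, this has no first-order cost in Pareto regret. With two controllers, Theorems 2 and 3 describe the trade-off.

Our lower bounds require $T\ge d^4$ and $d$ above an absolute constant. We have not optimized the powers of $\Lambda$, which matter when $K$ is exponential in $d$. The best second-order term in the Pareto regret also remains open.

## 7 Broader impacts

A bound on the excess maximal loss prevents a learner from scoring well by abandoning an objective such as safety. It is nevertheless an average guarantee, relative to the supplied controllers and the states actually visited. Our algorithms deliberately try unbalanced controllers, and Theorem 3 shows that this cost cannot always be avoided. Systems with hard safety constraints need a separate safeguard.

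## References

[1] P. Gohari, F. Djeumou, A. P. Vinod, U. Topcu. Blending controllers via multi-objective bandits. arXiv:2007.15755, 2020.

[2] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[3] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[4] M. Drugan, A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. IJCNN, 2013.

[5] S. Lu, G. Wang, Y. Hu, L. Zhang. Multi-objective generalized linear bandits. IJCAI, 2019.

[6] M. Xu, D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. ICML, 2023.

[7] A. Durand, C. Gagné. Estimating quality in multi-objective bandits optimization. arXiv:1701.01095, 2017.

[8] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

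[9] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[10] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[11] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

[12] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

# Appendices

## A Standard tools and proof of Lemma 1

We use five standard facts.

**(F1)** [3, Theorem 2 and Lemma 11]. With probability $1-\delta$, we have $|(\hat\theta_{t,i}-\theta_{*,i})\cdot\psi|\le\beta\|\psi\|_{V_t^{-1}}$ for all $t\le T$, $i$ and $\psi$. Also, $\sum_t\|\Psi_t\|^2_{V_{t-1}^{-1}}\le2d\Lambda$. The latter holds for any initial matrix $\lambda I$ with $\lambda\ge1$.

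**(F2)** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. With probability $1-2e^{-\Lambda}$, both $\sum\bar X_t\le2\sum X_t+2\Lambda$ and $\sum X_t\le2\sum\bar X_t+2\Lambda$.

**(F3)** If $a_t$ is determined before the noise of stage $t$, then $\sum(a_t\eta_{t,i}-a_t^2/2)\le\Lambda$ with probability $1-e^{-\Lambda}$.

**(F4)** [12, Chapter 21]. Given finitely many vectors $\psi_x$ spanning at most $k$ dimensions, one can compute in polynomial time a distribution $\pi$ such that $\max_x(v\cdot\psi_x)^2\le2k\sum_x\pi(x)(v\cdot\psi_x)^2$ for all $v$.

**(F5)** [13]. A standard Gaussian vector in $\mathbb R^r$ has norm above $2\sqrt r$ with probability at most $e^{-r/2}$. A standard Gaussian matrix with $r$ rows and at most $r$ columns has operator norm above $3\sqrt r$ with probability at most $e^{-r/2}$.

Facts (F2) and (F3) follow from the usual exponential supermartingales. Facts (F1)–(F3) also apply to the subsequence of probes, because a stage is declared a probe before its arm and noise are drawn.

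*Proof of Lemma 1.* If $x'$ attains the maximum defining $\Delta_t(x)$, then $\epsilon_t(x')\le\epsilon_t(x)-\Delta_t(x)$. This proves the first claim.

Since $\Delta_t(x)\le M^1_t-\mu^1_{t,x}$, a scalar learner run on objective 1 has Pareto regret at most its regret. Conversely, copying a scalar environment into all $m$ coordinates gives an admissible environment in which the two regrets agree. ∎

## B Proof of Lemma 2

The procedure changes its state only at probes, which we index by $n$. At other stages, it reports what it would use if that stage were the next probe. By (F2) applied to $\mathbf 1\{t\text{ is a probe}\}E_t^2/4$, it suffices to prove that $\sum_nE_n^2=O(D\Lambda^5)$.

The procedure keeps a matrix $W_n=W_{n-1}+\Psi_n\Psi_n^\top$. Put $w_{n,x}=\|\psi_{n,x}\|_{W_{n-1}^{-1}}$ and $\bar w_n=\max_{x\in\mathcal P_n}w_{n,x}$. Let $q_n$ be the equal mixture of the distribution in (F4) and a point mass on an arm attaining $\bar w_n$. With $|v|_n=\max_{x\in\mathcal P_n}|v\cdot\psi_{n,x}|$, we have

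$$\bar w_n^2\le2\,\mathbf E_{q_n}w_{n,x}^2,\qquad |v|_n^2\le4k\,\mathbf E_{q_n}(v\cdot\psi_{n,x})^2\quad\text{for all }v.\tag{1}$$

We use nothing else about $q_n$. For $K=2$, the uniform distribution also satisfies (1).

If $mk>d^2$, take $W_0=I$ and use ridge regression on the probes, clipping the predictions to $[-1,1]$. Then (F1), (F2) and (1) give $\sum E_n^2\le\beta^2\sum\bar w_n^2=O(d^2\Lambda^2)$, as required.

From now on, assume $mk\le d^2$, and set

$$\gamma=\sqrt{mk}\in[1,d],\qquad\alpha=16\Lambda^2\sqrt\gamma,\qquad\nu=\frac1{64\Lambda^3},\qquad W_0=\alpha^2I.$$

Then $\alpha w_{n,x}\le1$ and $\lambda_n:=\|\Psi_n\|^2_{W_n^{-1}}\le1/(6\gamma)$.

**The procedure.** Each objective is treated separately, so we drop the index $i$. The procedure keeps a base vector $\theta^0$, initially zero, and a list of *atoms* $\phi_j\in\mathbb R^d$ with weights $\omega_j$.

At the start of probe $n$, it adds the two atoms $\pm\alpha W_{n-1}^{-1}\psi_{n,x}/w_{n,x}$ for each $x\in\mathcal P_n$ with $\psi_{n,x}\ne0$. Each new atom has weight $1/(2KT)$. It forms

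$$\check\theta_n=\theta^0+\sum_j\omega_j\phi_j$$

and forecasts $\check\theta_n\cdot\psi_{n,x}$, clipped to $[-1,1]$.

After the draw, let $\check f_n=\check\theta_n\cdot\Psi_n$, let $\bar f_n$ be $\check f_n$ clipped to $[-\Lambda,\Lambda]$, and let $g_{n,j}=(y_n-\bar f_n)\,\phi_j\cdot\Psi_n$. The updates are

$$\begin{aligned}\theta^0&\leftarrow\theta^0+W_n^{-1}\Psi_n\big(y_n+\gamma\bar f_n-(1+\gamma)\,\theta^0\cdot\Psi_n\big),\\ \phi_j&\leftarrow\phi_j-(1+\gamma)W_n^{-1}\Psi_n(\phi_j\cdot\Psi_n),\\ \omega_j&\leftarrow\omega_j(1+\nu g_{n,j}).\end{aligned}$$

There are at most $2KT$ atoms, so the running time is polynomial.

We work on the event that all noise variables have absolute value at most $\sqrt{2\Lambda}$. It has probability at least $1-\delta$ and implies $|y_n|\le\Lambda$. We will twice use the identity

$$\|u+aW_n^{-1}\Psi_n\|^2_{W_n}=\|u\|^2_{W_{n-1}}+(u\cdot\Psi_n)^2+2a(u\cdot\Psi_n)+a^2\lambda_n.\tag{2}$$

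**Step 1: a repaired comparator.** For the analysis only, define $\tilde\theta=\theta^0+\sum_jN_j\phi_j$. The integers $N_j\ge0$ are fixed when the atoms are created, as follows.

At the start of probe $n$, suppose some $x\in\mathcal P_n$ has $|(\tilde\theta-\theta_*)\cdot\psi_{n,x}|>\alpha w_{n,x}$. Add one copy of the new atom for $x$ whose sign opposes the error, and repeat. Each repair changes the potential $\|\tilde\theta-\theta_*\|^2_{W_{n-1}}$ by

$$\alpha^2-2\alpha|(\tilde\theta-\theta_*)\cdot\psi_{n,x}|/w_{n,x}<-\alpha^2.$$

The process therefore stops, at a vector $\tilde\theta_n$ satisfying

$$|(\tilde\theta_n-\theta_*)\cdot\psi_{n,x}|\le\alpha w_{n,x}\le1\qquad(x\in\mathcal P_n).\tag{3}$$

This vector is determined before the draw. Put

$$f_n=\tilde\theta_n\cdot\Psi_n,\qquad e_n=f_n-\theta_*\cdot\Psi_n,\qquad r_n=\bar f_n-f_n,\qquad N=\sum_jN_j.$$

The updates move $\tilde\theta_n$ by $a_nW_n^{-1}\Psi_n$, where $a_n=\eta_n-e_n+\gamma r_n$. By (2), the potential changes by

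$$e_n^2+2a_ne_n+\lambda_na_n^2\ \le\ \big(2e_n\eta_n-\tfrac12e_n^2\big)+3\lambda_n\eta_n^2+2\gamma e_nr_n+\tfrac\gamma2r_n^2.\tag{4}$$

The potential starts at most at $\alpha^2$ and is never negative. Sum (4), and use (F1) together with (F3) for the sequence $e_n/2$. This gives

$$\alpha^2N\le\alpha^2+4\Lambda+12d\Lambda^2+2\gamma\sum e_nr_n+\tfrac\gamma2\sum r_n^2.\tag{5}$$

We also need a crude bound on $N$. Since $|e_n|\le1$ and $|a_n|\le4\gamma\Lambda$, the left side of (4) is at most $25\gamma^2\Lambda^2\le d\alpha^2$. Hence $N\le2dT$.

**Step 2: the weights track the repairs.** By (2), probe $n$ changes the squared norm of an atom by

$$\big(1-2(1+\gamma)+(1+\gamma)^2\lambda_n\big)(\phi_j\cdot\Psi_n)^2\le-\gamma(\phi_j\cdot\Psi_n)^2.$$

That squared norm starts at $\alpha^2$. Summing over the life of the atom gives

$$\nu^2\sum_ng_{n,j}^2\le\nu^2\cdot4\Lambda^2\cdot\alpha^2/\gamma=\tfrac14.$$

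In particular, $|\nu g_{n,j}|\le1/2$, and the weights stay positive.

Let $\omega_{n,j}$ be the weight used at probe $n$, and let $\omega_j^{\rm end}$ be the final weight. Telescoping, and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le 1/2$, give

$$\nu\sum_{n,j}\omega_{n,j}g_{n,j}\ge\sum_j\omega_j^{\rm end}-1,\qquad \nu\sum_ng_{n,j}\le\log(2KT\omega_j^{\rm end})+\tfrac14.$$

For $N_j\ge1$, we have $N_j\log\omega_j^{\rm end}\le\omega_j^{\rm end}+N_j\log N_j$ and $\log(2KTN_j)+\frac14\le2\Lambda$. Therefore

$$\sum_n(\bar f_n-y_n)(\check f_n-f_n)=\sum_{n,j}(N_j-\omega_{n,j})g_{n,j}\le\frac{1+2\Lambda N}\nu.$$

Because $|y_n|\le\Lambda$, we have $(\bar f_n-y_n)(\check f_n-\bar f_n)\ge0$. The left side is thus at least $\sum(r_n+e_n-\eta_n)r_n$. Applying (F3) to $r_n$, we obtain

$$\sum e_nr_n\le\frac{1+2\Lambda N}\nu+\Lambda-\tfrac12\sum r_n^2.\tag{6}$$

Insert (6) into (5). The terms in $N$ cancel, because $4\gamma\Lambda/\nu=\alpha^2$. What remains is

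$$\tfrac\gamma2\sum r_n^2\le\alpha^2+4\Lambda+12d\Lambda^2+2\gamma/\nu+2\gamma\Lambda=O(d\Lambda^4).\tag{7}$$

**Step 3: uniform error.** Restore the objective index, and let $v^i_n=\check\theta^i_n-\tilde\theta^i_n$. By (3),

$$E_n\le\alpha\bar w_n+2\max_i\min\{1,|v_n^i|_n\}.$$

Apply (1) to the vectors $v^i_n/\max\{1,|v^i_n|_n\}$. This gives

$$E_n^2\le4\,\mathbf E_{q_n}\big[\alpha^2w_{n,x}^2\big]+32k\sum_i\mathbf E_{q_n}\min\{1,(v_n^i\cdot\psi_{n,x})^2\}.$$

For the arm actually drawn, $\min\{1,|v^i_n\cdot\Psi_n|\}\le|r_n^i|$. Indeed, $v^i_n\cdot\Psi_n=r^i_n$ if no clipping occurs, and otherwise $|r_n^i|\ge\Lambda-2>1$.

Now apply (F2) to each of the $m+1$ expectations, and then use (F1) and (7):

$$\sum_nE_n^2=O\big(\alpha^2d\Lambda+mk\,d\Lambda^4/\gamma\big)=O(D\Lambda^5).$$

Besides the noise event, we used $O(m)$ events that each fail with probability $O(e^{-\Lambda})$. The total failure probability is $O(\delta)$. ∎

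## C Proof of Theorem 1

If $T\le D$, both bounds follow from $\mathrm{EML}\le2T$. Assume $T>D$. We work on the events of Lemma 2, of (F1), and of the applications of (F2) below. Then

$$\hat\mu^i_{t,x}-2b_{t,x}\le\mu^i_{t,x}\le\hat\mu^i_{t,x},\qquad\sum_tb_{t,x_t}^2=\tilde O(d^2),\qquad\sum_tE_t^2=\tilde O(D/p).\tag{8}$$

By (F2), the number of stages that are not delegated is $\tilde O(pT)$.

**Excess maximal loss.** By (8), $\mathcal P_t$ contains every maximizer of every objective. Hence $\|\hat M_t-M_t\|_\infty\le E_t$, and every arm satisfies

$$\hat\epsilon_t(x)-E_t\le\epsilon_t(x)\le\hat\epsilon_t(x)+E_t+2b_{t,x}.$$

Each $x\in\mathcal O_t$ is reached from $x_t^0$ in fewer than $K$ steps, so $\hat\epsilon_t(x)\le\hat\epsilon_t(x^0_t)+p$. A delegated stage therefore has

$$\Gamma_t(x_t)\le p+2E_t+2b_{t,x_t}.$$

Any other stage costs at most $2$. By (8) and Cauchy–Schwarz,

$$\mathrm{EML}=\tilde O\big(pT+\sqrt{TD/p}+d\sqrt T\big)=\tilde O\big(D^{1/3}T^{2/3}+d\sqrt T\big).$$

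**Pareto regret at delegated stages.** Consider a competitor $x'$. If $x'\in\mathcal O_t$, then $\min_i(\mu^i_{t,x'}-\mu^i_{t,x_t})$ is at most the regret of $\mathcal B$ at that stage.

If $x'\notin\mathcal O_t$, there is no edge $x_t\to x'$. So some $i$ satisfies

$$\mu^i_{t,x'}\le\hat\mu^i_{t,x'}<\hat\mu^i_{t,x_t}-\tau\le\mu^i_{t,x_t}+2b_{t,x_t}-\tau.$$

Since $(2b-\tau)_+\le\min\{b^2/\tau,2b\}$, the delegated stages contribute at most

$$\mathrm{Reg}(\mathcal B)+\tilde O\big(\min\{d^2/\tau,\ d\sqrt T\}\big).$$

Moreover, $d^2/\tau\le2Kd^{5/3}T^{1/3}$, because $D\ge d$.

**Pareto regret at the other stages.** Let $\bar b_t=\max_{x\in\mathcal P_t}b_{t,x}$. Suppose $x$ enters $\mathcal P_t$ through objective $i$. Comparing it with a maximizer of that objective gives

$$\Delta_t(x)\le M^i_t-\mu^i_{t,x}\le4\bar b_t.$$

Over the stages that take the second branch of Step 5, the sum of $(\bar b_t/\beta)^2$ is at most $2d\Lambda$ by (F1). Probes have the same conditional probability as that branch. Two applications of (F2) thus bound the corresponding sum over probes by $O(d\Lambda)$.

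By Cauchy–Schwarz, these stages contribute $\tilde O(d\sqrt{pT})$. Since $d\sqrt{pT}\le\min\{d^{4/3}T^{1/3},d\sqrt T\}$, the bound on $\mathrm{PR}$ follows.

**The last claim.** Pad each $\mathcal O_t$ to $K$ arms by repetition, and pad the delegated stages to $T$ stages with zero features. Then $\mathcal B$ faces a scalar environment satisfying Assumption 1. By Lemma 1, we may choose $\mathcal B$ with $\mathbf E\,\mathrm{Reg}(\mathcal B)\le P^*(T)+1$.

With $\delta=1/T$, the failure event contributes $O(1)$. Finally, $P^*(T)=\Omega(\sqrt T)$ by the usual two-point argument [12], so the additive term is $o(P^*(T))$. ∎

## D Proof of Theorem 2

Fix a stage and drop $t$. Let $E$ and $E'$ be the errors of the two forecasters. We use

$$\xi/G\le p\le\zeta/G\le1,\qquad 4E\le G+4E^2/G.$$

Each computed maximal loss is within $2E$ of the true one, so their difference is accurate to within $4E$.

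**Excess maximal loss.** If $g>\zeta$, then

$$\Gamma(x^0)\le(4E-G)_+\le4E^2/G.\tag{9}$$

Otherwise $G=\zeta$ and $\Gamma(x^0)\le\zeta+4E$. In both cases, $\Gamma(x^0)\le2\zeta+4pE^2/\xi$. For the other arm,

$$p\,\Gamma(x^1)\le p(G+4E)\le2pG+4pE^2/\zeta.\tag{10}$$

The conditional expectation of $\Gamma(x_t)$ is therefore at most $4\zeta+8pE^2/\xi$.

**Pareto gap of $x^1$.** If $h>G$, then $pG\le\xi$. Lemma 1 and (10) give $p\Delta(x^1)\le2\xi+4pE^2/\zeta$.

If $h\le G$, then $ph\le\xi$. Comparing the arms in objective 1 gives

$$p\Delta(x^1)\le p(h+2E')\le2\xi+pE'^2/\xi.$$

**Pareto gap of $x^0$.** If $g>\zeta$ and $p=\zeta/G$, then Lemma 1 and (9) give $\Delta(x^0)\le4pE^2/\zeta$.

In the remaining cases, $c'_{x^0}-c'_{x^1}=h$ and $p\ge\xi/(\xi+h)$. When $g\le\zeta$, this follows from the choice of $x^0$ and from $\zeta/G=1$. When $p<\zeta/G$, it follows because necessarily $h>0$ and $p\ge\xi/h$. Consequently,

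$$\Delta(x^0)\le(2E'-h)_+\le\xi+\frac{E'^2}{\xi+h}\le\xi+\frac{pE'^2}{\xi}.$$

The conditional expectation of $\Delta(x_t)$ is therefore at most $3\xi+2pE'^2/\xi+8pE^2/\zeta$.

**Summation.** Lemma 2 gives $\sum p_tE_t^2=\tilde O(D)$ and $\sum p_tE_t'^2=\tilde O(d)$. By (F2),

$$\mathrm{EML}=\tilde O(R+DT/P)=\tilde O(R),\qquad\mathrm{PR}=\tilde O(P+dT/P+DT/R)=\tilde O(P).\qquad∎$$

## E Proof of Theorem 3

### E.1 Construction

We choose a small absolute constant $c_1$, then a large $d_0$, and a small $c_2$. Let $r=d-2$ and

$$k_0=\min\{\max(K-2,1),\lfloor c_1r\rfloor\},\quad m_0=\min\{m-1,\lfloor c_1^2r^2/k_0\rfloor\},\quad n=\Big\lfloor\frac{c_1r}{\sqrt{m_0k_0}}\Big\rfloor,\quad N=m_0n.$$

These are positive integers, with $N\le d^2$ and $Nk_0=\Theta(D)$. For a gap $0<g\le c_2/\sqrt d$, set

$$\rho^2=\frac1{2n},\qquad s=\frac{64g}{\rho\sqrt r},\qquad\ell_1=\Big\lfloor\frac{10^{-9}k_0}{g^2}\Big\rfloor,\qquad\ell_2=\Big\lfloor\frac TN\Big\rfloor.$$

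Direct substitution gives

$$N\ell_1\le\frac r{s^2},\qquad\frac{g^2}{s^2}\ge\frac{\sqrt{m_0k_0}}{8192c_1},\qquad2s\sqrt r\le\frac1{16},\qquad N\ell_1=\Theta\Big(\frac D{g^2}\Big),\qquad N\ell_2\ge\frac T2.\tag{11}$$

Draw $\vartheta_1,\dots,\vartheta_{m_0}$ independently from $\mathcal N(0,s^2I_r)$, and put $\vartheta_i=0$ for $m_0<i<m$. Let

$$\theta_{*,i}=(\tfrac12,0,2\vartheta_i)\quad(i<m),\qquad\theta_{*,m}=(0,\tfrac12,0).$$

Write $[a,b,u]$ for the feature vector $(2a,2b,u/2)$. Its mean is $a+\vartheta_i\cdot u$ in objective $i<m$, and $b$ in objective $m$. Its norm is at most $1$ when $|a|,|b|\le1/4$ and $\|u\|\le1$. All noise variables are independent standard Gaussians.

Play proceeds in $N$ blocks, and each $i\le m_0$ is the *target* of $n$ of them. The features are fixed within a block. There are $k_0$ arms, called *scouts*, whose last components are unit vectors $u_1,\dots,u_{k_0}$. All other arms have $u=0$. A block ends after $\ell_1$ scout pulls or $\ell_2$ stages, whichever comes first. After the last block, all features are zero.

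Consider a block with target $i$. Let $\mathcal H$ contain the learner's random seed, the history so far, and the variables $J,Z$, defined next, of all earlier blocks. Inductively, the vectors $\vartheta_{i'}$ are independent Gaussians given $\mathcal H$. Write $\mathcal N(\bar\vartheta,\Sigma)$ for the conditional law of $\vartheta_i$.

Following the device of [2], draw $J$ uniformly from $[2k_0]$, and set

$$Z_J=\rho\,\Sigma^{-1/2}(\vartheta_i-\bar\vartheta)+\sqrt{1-\rho^2}\,Z'.$$

Here $Z'$ and the vectors $Z_j$ for $j\in[2k_0]\setminus\{J\}$ are fresh standard Gaussians. Let $u_j=Z_j/\|Z_j\|$, and let $Z$ be the matrix with columns $Z_j$. The block is *live* if $J\le k_0$, and *null* otherwise.

Revealing $(J,Z)$ is a linear Gaussian observation of $\vartheta_i$, and it multiplies the precision matrix by $1/(1-\rho^2)$. A pull of scout $j$ adds $u_ju_j^\top$ to each precision matrix. Other pulls are uninformative. This proves the induction. The posterior parameters are functions of past actions, feedback and $(J,Z)$ only, so the environment does not need the learner's seed.

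By (11), every block has

$$\Sigma\preceq s^2I,\qquad\operatorname{tr}\Sigma^{-1}\le(1-\rho^2)^{-n}(r/s^2+N\ell_1)\le4r/s^2.$$

Jensen's inequality then gives $\operatorname{tr}\Sigma^{1/2}\ge rs/2$.

Let $\omega=\vartheta_i-\rho\Sigma^{1/2}Z_J$. Given $\mathcal H$ and $J$, the matrix $Z$ is standard Gaussian, and $\omega\sim\mathcal N(\bar\vartheta,(1-\rho^2)\Sigma)$ is independent of it. These laws do not depend on $J$. Hence

$$J,\quad Z,\quad\omega,\quad(\vartheta_{i'})_{i'\ne i}\quad\text{are independent given }\mathcal H.\tag{12}$$

### E.2 Live and null blocks are hard to distinguish

Call a block *regular* if all of the following hold:

- (a) $\|\vartheta_{i'}\|\le1/16$ for every $i'$;
- (b) $|\vartheta_{i'}\cdot u_j|\le g$ for every $(i',j)\ne(i,J)$;
- (c) $\vartheta_i\cdot u_J\ge7g$.

**Lemma 3.** Let $F$ be an event determined by the actions in the block, and let $f=\Pr(F)$. Then

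$$\Pr(F,\text{ null, regular})\ge\tfrac f2-0.02,\qquad\Pr(F^c,\text{ live, regular})\ge\tfrac{1-f}2-0.02.$$

*Proof.* We first show that the block is regular with probability at least $0.99$.

By (F5) and (11), condition (a) fails with probability at most $d^2e^{-r/2}$.

For (b), condition on $J$. For each pair concerned, $u_j$ is independent of $\vartheta_{i'}$, so their inner product is $\mathcal N(0,s^2)$. Thus (b) fails with probability at most $4m_0k_0e^{-g^2/(2s^2)}$.

For (c), write

$$\vartheta_i\cdot u_J=\omega\cdot u_J+\rho\,Z_J^\top\Sigma^{1/2}Z_J/\|Z_J\|.$$

By (12), $\mathbf E(\omega\cdot u_J)^2=\mathbf E\|\omega\|^2/r\le s^2$. So the first term is below $-g$ with probability at most $s^2/g^2$. Given $\mathcal H$, the quadratic form has mean at least $rs/2$ and variance at most $2rs^2$. By Chebyshev's inequality and (F5), the second term is at least $\rho s\sqrt r/8=8g$, except with probability $32/r+e^{-r/2}$.

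By (11), these failure probabilities sum to at most $0.01$ when $c_1$ is small and $d_0$ is large.

Next, condition on $\mathcal H$, $Z$, $\omega$ and $(\vartheta_{i'})_{i'\ne i}$. By (12), $J$ remains uniform. Let $Q_j$ be the law of the block's transcript when $\vartheta_i=\omega+\rho\Sigma^{1/2}Z_j$. Let $Q_0$ be its law when $\vartheta_i=\omega$, with the same features.

For every unit vector $u$, we have $\sum_j(u^\top\Sigma^{1/2}Z_j)^2\le s^2\|Z\|_{\rm op}^2$. The block contains at most $\ell_1$ scout pulls. If $\|Z\|_{\rm op}\le3\sqrt r$, the chain rule therefore gives

$$\frac1{2k_0}\sum_{j=1}^{2k_0}\mathrm{KL}(Q_0\,\|\,Q_j)\le\frac{9\ell_1\rho^2s^2r}{4k_0}=\frac{9216\,\ell_1g^2}{k_0}\le10^{-5}.$$

By Pinsker's inequality, the average of $|Q_j(F)-Q_0(F)|$ is then below $0.003$. Exactly half of the indices are live. Using (F5) for the operator norm, we conclude that

$$|\Pr(F,\text{ live})-\Pr(F,\text{ null})|\le0.01.$$

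Together with the probability of regularity, this proves the lemma. ∎

Below, we count losses only in regular blocks. Condition (a) implies $\|\theta_{*,i}\|\le1$ for all $i$. The resulting bounds on averages over the prior are therefore also lower bounds on the worst-case values $P$ and $R$.

### E.3 Three or more arms

Use the arms

$$A=[\tfrac18,\tfrac14,0],\qquad B=[\tfrac14,\tfrac18-2g,0],\qquad\text{scouts }[\tfrac14,0,u_j]\quad(j\le k_0).$$

Any remaining arms have zero features. Let $H=\max_{i',\,j\le k_0}(\vartheta_{i'}\cdot u_j)_+$. In a regular block, $H\le1/16$, and so

$$\epsilon_t(A)=\tfrac18+H,\qquad\epsilon_t(B)=\tfrac18+2g.$$

Every other arm has maximal loss at least $3/16$, and hence excess at least $1/32\ge g$.

Let $F$ be the event that the block contains $\ell_1$ scout pulls or at least $\ell_2/2$ pulls of $B$.

- In a regular null block, $H\le g$, so $B$ has excess at least $g$. On $F$, the block costs at least $\min\{\ell_1/32,\ \ell_2g/2\}$.
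- In a regular live block, $H\ge7g$, so every arm except $B$ has excess at least $g$. On $F^c$, the block lasts $\ell_2$ stages and costs at least $\ell_2g/2$.

By Lemma 3 and (11),

$$R\ge0.46\,N\min\{\ell_1/32,\ \ell_2g/2\}=\Omega\big(\min\{D/g^2,\ Tg\}\big).$$

Take $g=c_2(D/T)^{1/3}$, which is at most $c_2/\sqrt d$ because $T\ge d^4$. This gives $R=\Omega(D^{1/3}T^{2/3})$.

For shared noise, take $m_0=1$, and use $2\vartheta_1$ as the last component of every $\theta_{*,i}$, including $i=m$. The feedback is then equivalent to one scalar Gaussian observation, so Lemma 3 is unchanged. A scout has mean at most $1/16$ in objective $m$, so its maximal loss is still at least $3/16$. The same argument applies with $Nk_0=\Theta(d\sqrt k)$.

### E.4 Two arms

Lemma 1 gives $R\ge P$. By [2, Theorem 1], the scalar minimax regret with two arms and standard Gaussian noise is $\Omega(\sqrt{dT})$ for $d\ge2$ and $T\ge d^2$. Lemma 1 therefore also gives $P=\Omega(\sqrt{dT})$.

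Put $g=20R/T$. If $g>c_2/\sqrt d$, then $P\cdot R=\Omega(T^{3/2})=\Omega(DT)$, and we are done.

Otherwise, use the arm $A=[0,0,0]$ and the single scout $[-2g,-2g,u_1]$. Let $F$ be the event that the block contains at least $\min\{\ell_1,\ell_2/2\}$ scout pulls.

- In a regular null block, every mean of the scout is at most $-g$. Its Pareto gap is thus at least $g$.
- In a regular live block, $\epsilon_t(A)\ge5g$, while the scout has maximal loss at most $3g$. On $F^c$, arm $A$ is played at least $\ell_2/2$ times, each with excess at least $2g$.

Let $\bar f$ be the average of $\Pr(F)$ over the blocks. Lemma 3 gives

$$P\ge Ng\min\{\ell_1,\ell_2/2\}\Big(\frac{\bar f}2-0.02\Big),\qquad R\ge Ng\,\ell_2\Big(\frac{1-\bar f}2-0.02\Big).$$

Since $Ng\ell_2\ge10R$, the second inequality forces $\bar f>1/2$. The first then gives $P\ge0.23\min\{Ng\ell_1,\ 5R\}$. Because $P\le R$, the minimum must be its first term. By (11),

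$$P=\Omega(D/g)=\Omega(DT/R).\qquad∎$$

## F Proof of Proposition 1

After $n_x$ pulls of arm $x$, the index used in [1] has coordinates

$$U^i_x=\frac{n_x}{n_x+1}\mu^i_x+b_x,\qquad b_x=\frac{\beta_t}{\sqrt{n_x+1}}.$$

Here $\beta_t\ge1$ is nondecreasing, and $\beta_T^2=O(\log T)$. In particular, $U_x^i\ge\mu_x^i$.

After its first pull, that algorithm selects a minimizer of $e(x)=\max_{i,x'}(U^i_{x'}-U^i_x)$. If $n_A\ge1$, then $U_A^1\le U_A^2-0.3$, and so

$$e(B)\le\max\{U^2_A-0.3,\ b_C\}.\tag{13}$$

We first show that $C$ is not selected when $b_C<0.25$. If $n_A=0$, then $U_A$ exceeds $U_C$ in both coordinates. If $n_A\ge1$, then $U_A^2\ge0.5$ and (13) give $e(C)\ge U_A^2-b_C>e(B)$.

A pull shrinks $b_C$ by a factor of at most $\sqrt2$. Hence $b_C>0.17$ at all times.

Now suppose $b_A\le0.02$. Then $n_A\ge1$, $U_A^1\le-0.07$ and $U_A^2\le0.52$. By (13),

$$e(A)\ge b_C+0.07>\max\{0.22,\ b_C\}\ge e(B).$$

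Thus $A$ is selected only while $b_A>0.02$, which allows at most $2500\beta_T^2$ pulls. Every other pull has excess at least $0.1$. ∎
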